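# An Elementary Proof of Asymptotic Normality for Local Polynomial Double-Smoothing with Dependent and Left-Truncated Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong and Xiong proved the asymptotic normality of the local polynomial double-smoothing estimator of a conditional distribution function for left-truncated, stationary α-mixing data. We give a short, self-contained proof that uses neither blocking nor a uniform convergence rate for the Lynden-Bell estimator. Under their support, kernel, smoothness and density conditions, the proof needs only $\alpha(n)=O(n^{-\gamma})$ with $\gamma>2$, rather than $\gamma>3$, and bandwidths $h_n,b_n\to0$ with $nh_n\to\infty$. Their bias formula is recovered when the response kernel has mean zero, as they tacitly assume. For other kernels it has one more term.

**Keywords** local polynomial double-smoother; left-truncated data; α-mixing; Lynden-Bell estimator; asymptotic normality

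**2000 Mathematics Subject Classification** 62G05; 62N02; 60F05

## 1 Introduction

Conditional quantiles and prediction intervals are commonly computed from an estimated conditional distribution function. For complete data, [3] studied estimators that smooth the covariate alone. Smoothing the response as well gives the double-smoothing estimators, treated by [17] for local linear fitting and by [15] for local polynomial fitting of time series.

When the response is left-truncated, the observations must be reweighted by an estimate $G_n$ of the truncation distribution $G$. For independent data, [6] and [16] studied the resulting local constant and local linear double-smoothing estimators. For α-mixing data, [7] treated local polynomial single-smoothing, and Hong and Xiong [4] proved the asymptotic normality of the local polynomial double-smoothing (LPDS) estimator.

The proof in [4], the only one we know of, takes three results from [7]: the asymptotic normality of the single-smoothing estimator, the convergence of the local moment matrix, and the uniform rate $O_P(n^{-1/2})$ for $G_n$. A further mean and covariance calculation then compares the two estimators. The theorem also carries a condition linking the bandwidth to the mixing rate, of the kind required by the big-block and small-block method (see [9,14]).

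In this paper we prove the theorem directly, without any result of [4] or [7]. There are two simplifications.

First, two given observations seldom fall in the smoothing window together. For this reason, a telescoping identity shows that a kernel sum has asymptotically the same characteristic function as under independence. The classical Lindeberg theorem then applies to the double-smoothed sum itself.

Second, the error of $G_n$ enters only through its average over the observations in the window. Monotonicity and the Cauchy-Schwarz inequality bound this average by variances at fixed points. No maximal inequality or weak convergence of an empirical process is needed.

The first step builds on known ideas. Blocks were avoided through Lindeberg's method by [12,1,10], and [2] used that method for kernel density estimators under strong mixing with minimal bandwidth conditions. Our identity combines the bound for characteristic functions in [1, Lemma 3] with telescoping over the past as in [12,2], and the outcome is an analogue of Newman's inequality for associated variables [11]. Unlike the argument in [2], it needs no expansion of a test function and no cut-off between short and long lags. The second step starts from the grid in the usual proof of the Glivenko-Cantelli theorem. Our contribution is to replace the uniform rate by the averaged bound, and to combine the two steps into a complete elementary proof.

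Section 2 describes the model and the estimator, Section 3 states the theorem, and Section 4 proves it. Simulations of the estimator can be found in [4].

## 2 Estimator

### 2.1 The left-truncation model

Under a probability $\mathbb P$ with expectation $\mathbb E$, let $X$ be a covariate with density $f_X$, let $Y$ be a response, and let $T$ be a truncation variable independent of $(X,Y)$. The distribution functions $F$ of $Y$ and $G$ of $T$ are continuous, and $\theta=\mathbb P(T\le Y)>0$. The lower and upper endpoints of their supports are denoted by $a_F,b_F$ and $a_G,b_G$.

The observations $Z_i=(X_i,Y_i,T_i)$ form a stationary sequence under a probability $P$ with expectation $E$. Each has the law of $(X,Y,T)$ given $T\le Y$. With $\mathcal F_j^k=\sigma(Z_i:j\le i\le k)$, their mixing coefficients are
$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:\ k\ge1,\ A\in\mathcal F_1^k,\ B\in\mathcal F_{k+n}^\infty\}.$$
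Since $T$ is independent of $(X,Y)$, every bounded measurable $\phi$ satisfies
$$E\phi(X_1,Y_1)=\theta^{-1}\mathbb E[G(Y)\phi(X,Y)].\tag{2.1}$$
For the same reason,
$$P(T_1\in \mathrm ds)=\theta^{-1}(1-F(s))\,\mathrm dG(s),\qquad c(s):=P(T_1\le s\le Y_1)=\theta^{-1}G(s)(1-F(s)).\tag{2.2}$$
The Lynden-Bell estimator [8,13] of $G$ is
$$G_n(t)=\prod_{i\le n:\,T_i>t}\Big(1-\frac1{nC_n(T_i)}\Big),\qquad C_n(s)=\frac1n\sum_{i=1}^nI(T_i\le s\le Y_i).$$

### 2.2 The double-smoothing estimator

Fix $x,y\in\mathbb R$ and an integer $p\ge0$. Let $F(y|x)$ be the conditional distribution function of $Y$ given $X=x$, and write $F^{(i,j)}(y|x)=\partial^{i+j}F(y|x)/\partial x^i\partial y^j$. Take kernels $K,\Lambda$ and positive bandwidths $h=h_n\to0$, $b=b_n\to0$. Put
$$\widetilde X_i=\frac{X_i-x}{h},\qquad L(t)=\int_{-\infty}^{(y-t)/b}\Lambda(v)\,\mathrm dv,\qquad \mathbf r(u)=(1,u,\dots,u^p)^{\mathrm T}.$$
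The LPDS estimator $\widehat F_{LPDS}(y|x)$ is the value at $x$ of the polynomial $q$ of degree at most $p$ that minimizes
$$\sum_{i=1}^n\big(L(Y_i)-q(X_i)\big)^2\frac{K(\widetilde X_i)}{G_n(Y_i)}.$$
With $e_1=(1,0,\dots,0)^{\mathrm T}$, the normal equations give
$$\widehat F_{LPDS}(y|x)=e_1^{\mathrm T}\mathbf S_n^{-1}\frac{\theta}{nh}\sum_{i=1}^n\frac{K(\widetilde X_i)}{G_n(Y_i)}\mathbf r(\widetilde X_i)L(Y_i),\qquad 
\mathbf S_n=\frac{\theta}{nh}\sum_{i=1}^n\frac{K(\widetilde X_i)}{G_n(Y_i)}\mathbf r(\widetilde X_i)\mathbf r(\widetilde X_i)^{\mathrm T}.\tag{2.3}$$
We shall see that, with probability tending to one, all $G_n(Y_i)$ are positive and $\mathbf S_n$ is invertible. Quantities that are undefined outside this event may be given any value there.

## 3 Assumptions and the Main Result

The letter $C$ stands for finite constants that do not depend on $n$. Define
$$\sigma^2(s,y)=\mathbb E\big[(I(Y\le y)-F(y|s))^2/G(Y)\,\big|\,X=s\big].$$
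We use conditions (A0)-(A5) of [4] at the fixed point $(x,y)$.

(A0) $a_G<a_F$ and $b_G<b_F$.

(A1) The kernels $K$ and $\Lambda$ are bounded, compactly supported probability densities.

(A2) $f_X$ is continuous and positive at $x$.

(A3) (i) $(s,t)\mapsto F(t|s)$ is twice continuously differentiable near $(x,y)$. (ii) $s\mapsto F(y|s)$ is $p+1$ times continuously differentiable near $x$.

(A4) $\sigma^2(\cdot,y)$ is continuous and positive at $x$.

(A5) Under $P$, the pairs $(X_1,X_{j+1})$, $j\ge1$, have densities that are bounded by a common constant on a common neighborhood of $(x,x)$.

Let $\widetilde\Lambda_j=\int v^j\Lambda(v)\,\mathrm dv$ and
$$\mathbf S=\int\mathbf r(u)\mathbf r(u)^{\mathrm T}K(u)\,\mathrm du,\quad \mathbf V=\int\mathbf r(u)\mathbf r(u)^{\mathrm T}K^2(u)\,\mathrm du,\quad \mathbf U=\int u^{p+1}\mathbf r(u)K(u)\,\mathrm du.$$
Both matrices are positive definite, because a nonzero polynomial has finitely many zeros.

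**Theorem 3.1** *Assume* (A0)-(A5), *$h_n\to0$, $b_n\to0$, $nh_n\to\infty$, and $\alpha(n)=O(n^{-\gamma})$ with $\gamma>2$. Then*
$$\sqrt{nh_n}\,\big\{\widehat F_{LPDS}(y|x)-F(y|x)-B(x,y)\big\}\xrightarrow{D}N(0,V_F(x,y)),$$
*where*
$$\begin{aligned}
B(x,y)={}&-\widetilde\Lambda_1F^{(0,1)}(y|x)b_n+\frac12\widetilde\Lambda_2F^{(0,2)}(y|x)b_n^2+\frac{F^{(p+1,0)}(y|x)}{(p+1)!}e_1^{\mathrm T}\mathbf S^{-1}\mathbf U\,h_n^{p+1}\\
&+o_P\big(|\widetilde\Lambda_1|b_n+b_n^2+h_n^{p+1}\big),\\
V_F(x,y)={}&\frac{\theta\,\sigma^2(x,y)}{f_X(x)}\,e_1^{\mathrm T}\mathbf S^{-1}\mathbf V\mathbf S^{-1}e_1 .
\end{aligned}$$

**Remark 3.1** If $\widetilde\Lambda_1=0$, for instance if $\Lambda$ is symmetric, this is exactly the conclusion of [4, Theorem 3.1]. The condition $\widetilde\Lambda_1=0$ is not listed in [4], but expansion (5.1) of that paper uses it. Without it, the first term of $B(x,y)$ cannot in general be dropped. For example, if $\widetilde\Lambda_1F^{(0,1)}(y|x)\ne0$, $h_n=n^{-1/2}$ and $b_n=n^{-1/8}$, this term dominates both $(nh_n)^{-1/2}$ and the rest of $B(x,y)$.

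**Remark 3.2** In [4] it is also assumed that $\gamma>3$, and that $(n/h_n)^{1/2}\alpha(q_n)\to0$ for some positive integers $q_n=o((nh_n)^{1/2})$. Neither is needed here. Conditions (A3) and (A4) are worded there for every $y$. We impose them only at the point of estimation, which is the natural reading, since $\sigma^2(x,y)=0$ for $y<a_F$.

## 4 Proof of the Main Result

The assumptions of Theorem 3.1 hold throughout this section, and $n$ is large. Choose $M$ so that $K$ and $\Lambda$ vanish outside $[-M,M]$, and let $J_i=I(|X_i-x|\le Mh)$. By (2.1), (A2) and (A5),
$$EJ_i\le Ch,\qquad E(J_jJ_k)\le Ch^2\quad(j\ne k).\tag{4.1}$$
By (A0), $G(Y_i)\ge G(a_F)>0$ almost surely.

Mixing is used only through Ibragimov's inequality [5]. Write $Cov(\xi,\xi')=E(\xi\xi')-E\xi\,E\xi'$, also for complex variables. If $j<k$, $\xi$ is $\mathcal F_1^j$-measurable, $\xi'$ is $\mathcal F_k^\infty$-measurable and $|\xi|,|\xi'|\le1$, then
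$$|Cov(\xi,\xi')|\le16\,\alpha(k-j).\tag{4.2}$$
Indeed, for real variables the covariance equals $\int_{-1}^1\int_{-1}^1Cov(I(\xi>s),I(\xi'>t))\,\mathrm ds\,\mathrm dt$, whose modulus is at most $4\alpha(k-j)$. Complex variables are split into real and imaginary parts. As $\sum_l\alpha(l)<\infty$, it follows that every bounded real $g$ satisfies
$$Var\Big(\frac1n\sum_{i=1}^ng(Z_i)\Big)\le \frac{C\sup|g|^2}{n}.\tag{4.3}$$

**Lemma 4.1** *Let $\eta_i=g_n(Z_i)$ be real variables with $|\eta_i|\le CJ_i$. Then $Var(\sum_{i=1}^n\eta_i)\le Cnh$, uniformly over all such $g_n$. If moreover $E\eta_1^2/h\to v>0$, then*
$$\frac1{\sqrt{nh}}\sum_{i=1}^n(\eta_i-E\eta_i)\xrightarrow{D}N(0,v).$$

**Proof** If the variables in (4.2) satisfy $|\xi|\le J_j$ and $|\xi'|\le J_k$, then (4.1) improves the bound to
$$|Cov(\xi,\xi')|\le C\min\{h^2,\alpha(k-j)\}.\tag{4.4}$$
Since $\sum_l\alpha(l)^{1/2}<\infty$, dominated convergence gives
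$$\sum_{1\le j<k\le n}\min\{h^2,\alpha(k-j)\}\le nh\sum_{l\ge1}\min\{h,\alpha(l)^{1/2}\}=o(nh).\tag{4.5}$$
Together with $E\eta_1^2\le Ch$, this proves the variance bound.

Fix $t\in\mathbb R$. Put $\zeta_k=\exp(\mathrm it\eta_k/\sqrt{nh})$, $\Pi_0=1$ and $\Pi_k=\zeta_1\cdots\zeta_k$. Telescoping in $k$, and then using $\Pi_{k-1}=1+\sum_{j<k}\Pi_{j-1}(\zeta_j-1)$, we obtain
$$\begin{aligned}
E\Pi_n-(E\zeta_1)^n&=\sum_{k=1}^n(E\zeta_1)^{n-k}\,Cov(\Pi_{k-1},\zeta_k)\\
&=\sum_{1\le j<k\le n}(E\zeta_1)^{n-k}\,Cov\big(\Pi_{j-1}(\zeta_j-1),\,\zeta_k-1\big).
\end{aligned}$$
Here $|E\zeta_1|\le1$, $|\Pi_{j-1}|=1$ and $|\zeta_j-1|\le C|t|J_j/\sqrt{nh}$. By (4.4) and (4.5), the last sum tends to zero.

Centering multiplies $E\Pi_n$ and $(E\zeta_1)^n$ by the same number of modulus one. It therefore suffices to prove the limit for independent copies of $\eta_1$. In that case the normalized summands are bounded by $C/\sqrt{nh}\to0$, and their total variance is $Var(\eta_1)/h$, which tends to $v$ because $|E\eta_1|\le Ch$. Lindeberg's theorem applies. ∎

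The next lemma bounds the error of a monotone empirical function at the sample points themselves.

**Lemma 4.2** *Let $g(z,t)$ be bounded, measurable, and nondecreasing in $t$, and suppose that $H(t)=Eg(Z_1,t)$ is continuous. Put $D_n(t)=|n^{-1}\sum_{i=1}^ng(Z_i,t)-H(t)|$. Then*
$$\sup_tD_n(t)=o_P(1),\qquad\frac1n\sum_{i=1}^nD_n(T_i)=O_P(n^{-1/2}),\qquad\frac1{nh}\sum_{i=1}^nJ_iD_n(Y_i)=O_P(n^{-1/2}h^{-1/4}).$$

**Proof** Extend the functions to $t=\pm\infty$ by taking limits. Given $m\ge1$, choose $-\infty=t_0\le\dots\le t_m=\infty$ with $H(t_k)-H(t_{k-1})\le C/m$. Let $I_k=(t_{k-1},t_k]$ and $\Delta_k=D_n(t_{k-1})+D_n(t_k)$. Monotonicity and (4.3) give
$$D_n(t)\le\Delta_k+\frac Cm\quad(t\in I_k),\qquad\|\Delta_k\|_2\le \frac C{\sqrt n},$$
where $\|\cdot\|_2$ is the $L^2(P)$ norm and $C$ does not depend on $k$ or $m$. The first assertion follows on letting $n\to\infty$ and then $m\to\infty$.

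For the second assertion, take $\mu_n=n^{-1}\sum_i\delta_{T_i}$ and $a=1$, where $\delta_t$ is the unit mass at $t$. For the third, take $\mu_n=(nh)^{-1}\sum_iJ_i\delta_{Y_i}$ and $a=h$. In both cases $E\mu_n(\mathbb R)\le C$. By (4.3) in the first case and Lemma 4.1 in the second,
$$\|\mu_n(I_k)\|_2\le E\mu_n(I_k)+C(na)^{-1/2}.$$
The Cauchy-Schwarz inequality now gives
$$E\int D_n\,\mathrm d\mu_n\le\frac Cm+\sum_{k=1}^m\|\Delta_k\|_2\,\|\mu_n(I_k)\|_2\le C\Big(\frac1m+\frac1{\sqrt n}+\frac m{n\sqrt a}\Big).$$
For $m=\lceil n^{1/2}a^{1/4}\rceil$, the right side is $O(n^{-1/2}a^{-1/4})$. ∎

**Lemma 4.3** *With probability tending to one, $G_n(Y_i)>0$ for all $i\le n$. Moreover,*
$$R_n:=\frac1{nh}\sum_{i=1}^nJ_i\Big|\frac1{G_n(Y_i)}-\frac1{G(Y_i)}\Big|=o_P\big((nh)^{-1/2}\big).$$

**Proof** Almost surely $Y_i\ge a_F$ and $T_i\le b_G$. On the possibly empty interval $(a_F,b_G]$, (A0) gives $c\ge c_0:=\theta^{-1}G(a_F)(1-F(b_G))>0$. As is usual for product-limit estimators, we take logarithms, and compare $-\log G_n$ with
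$$A_n(t)=\frac1n\sum_{i:\ \max(t,a_F)<T_i\le b_G}\frac1{c(T_i)}.$$
By (2.2) and the continuity of $G$,
$$A(t):=EA_n(t)=\int_{\max(t,a_F)}^\infty\frac{\mathrm dG}{G}=-\log G(\max(t,a_F)).$$
Thus Lemma 4.2 applies to $-A_n$. It also applies to both terms of
$$C_n(s)=\frac1n\sum_{i=1}^nI(T_i\le s)-\frac1n\sum_{i=1}^nI(Y_i<s),$$
since $T_1$ and $Y_1$ have no atoms. Hence the event $\Omega_n=\{\sup|C_n-c|\le c_0/2\}$ has probability tending to one, and
$$\varepsilon_n:=\frac1n+\frac1n\sum_{i=1}^n|C_n(T_i)-c(T_i)|=O_P(n^{-1/2}).$$

We work on $\Omega_n$ with $n\ge4/c_0$. If $T_i>a_F$, then $1/(nC_n(T_i))\le2/(nc_0)\le1/2$. In particular $G_n>0$ on $[a_F,\infty)$. Since $|\log(1-z)+z|\le z^2$ for $0\le z\le1/2$, each such $T_i$ satisfies
$$\Big|\log\Big(1-\frac1{nC_n(T_i)}\Big)+\frac1{nc(T_i)}\Big|\le\frac C{n^2}+\frac Cn|C_n(T_i)-c(T_i)|.$$
Summing over $T_i>t$ gives $|\log G_n(t)+A_n(t)|\le C\varepsilon_n$ for all $t\ge a_F$. The quantities $A_n$, $A$ and $\varepsilon_n$ are bounded by constants, and the exponential function is Lipschitz on bounded sets. Therefore
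$$\Big|\frac1{G_n(t)}-\frac1{G(t)}\Big|\le C\varepsilon_n+C|A_n(t)-A(t)|\qquad(t\ge a_F).$$
Put $t=Y_i$, multiply by $J_i/(nh)$ and sum. By (4.1) and the last assertion of Lemma 4.2, $R_n=O_P(n^{-1/2}h^{-1/4})$. This is $o_P((nh)^{-1/2})$ because $h\to0$. ∎

**Proof of Theorem 3.1** Let $Q$ be the Taylor polynomial of order $p$ of $F(y|\cdot)$ at $x$. The least-squares fit reproduces $Q$, and $Q(x)=F(y|x)$. Hence (2.3) gives
$$\widehat F_{LPDS}(y|x)-F(y|x)=e_1^{\mathrm T}\mathbf S_n^{-1}\mathbf w_n,\qquad
\mathbf w_n=\frac\theta{nh}\sum_{i=1}^n\frac{K(\widetilde X_i)}{G_n(Y_i)}\mathbf r(\widetilde X_i)\big(L(Y_i)-Q(X_i)\big).\tag{4.6}$$
Replacing $G_n$ by $G$ changes each entry of $\mathbf S_n$ and $\mathbf w_n$ by at most $CR_n$. After this replacement, every summand is a function of $Z_i$ bounded by $CJ_i$, so Lemma 4.1 applies. The modified matrix has entries of variance $O(1/(nh))$, and by (2.1) its mean is $\int\mathbf r(u)\mathbf r(u)^{\mathrm T}K(u)f_X(x+hu)\,\mathrm du$. By (A2) and Lemma 4.3,
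$$\mathbf S_n\xrightarrow{P}f_X(x)\mathbf S,\qquad\mathbf w_n=\frac1{nh}\sum_{i=1}^n\psi_i+o_P\big((nh)^{-1/2}\big),\tag{4.7}$$
where $\psi_i=\theta K(\widetilde X_i)\mathbf r(\widetilde X_i)(L(Y_i)-Q(X_i))/G(Y_i)$. It remains to compute two moments of $\psi_1$. Below, $s=x+hu$ with $|u|\le M$.

*The mean.* Put
$$d_n=-\widetilde\Lambda_1F^{(0,1)}(y|x)b+\tfrac12\widetilde\Lambda_2F^{(0,2)}(y|x)b^2,\qquad\kappa=\frac{F^{(p+1,0)}(y|x)}{(p+1)!},\qquad\rho_n=|\widetilde\Lambda_1|b+b^2+h^{p+1}.$$
Fubini's theorem, (A3) and Taylor's formula give, uniformly in $u$,
$$\begin{aligned}
\mathbb E[L(Y)|X=s]&=\int F(y-bv|s)\Lambda(v)\,\mathrm dv=F(y|s)+d_n+o(\rho_n),\\
F(y|s)&=Q(s)+\kappa h^{p+1}u^{p+1}+o(\rho_n).
\end{aligned}$$
Since $\int\mathbf r(u)K(u)\,\mathrm du=\mathbf Se_1$, it follows from (2.1) and (A2) that
$$\begin{aligned}
\mathbf m_n:=\frac{E\psi_1}h&=\int\mathbf r(u)K(u)f_X(s)\big\{\mathbb E[L(Y)|X=s]-Q(s)\big\}\,\mathrm du\\
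&=f_X(x)\big\{d_n\mathbf Se_1+\kappa h^{p+1}\mathbf U\big\}+o(\rho_n).
\end{aligned}$$
In particular $\mathbf m_n=O(\rho_n)$. By (4.7),
$$B(x,y):=e_1^{\mathrm T}\mathbf S_n^{-1}\mathbf m_n=d_n+\kappa h^{p+1}e_1^{\mathrm T}\mathbf S^{-1}\mathbf U+o_P(\rho_n),$$
which is the expansion in the theorem.

*The second moment.* Again by (2.1),
$$\frac{E\psi_1\psi_1^{\mathrm T}}h=\theta\int\mathbf r(u)\mathbf r(u)^{\mathrm T}K^2(u)f_X(s)\,\mathbb E\Big[\frac{(L(Y)-Q(s))^2}{G(Y)}\,\Big|\,X=s\Big]\mathrm du.$$
We have $L(Y)=I(Y\le y)$ unless $|Y-y|<Mb$, and $1/G(Y)$ is bounded. So the conditional expectation differs from $\sigma^2(s,y)$ by at most
$$C\big\{F(y+Mb|s)-F(y-Mb|s)+|Q(s)-F(y|s)|\big\},$$
which tends to zero uniformly in $u$ by (A3). By (A2) and (A4),
$$E\psi_1\psi_1^{\mathrm T}/h\to\Sigma:=\theta f_X(x)\sigma^2(x,y)\mathbf V.$$

Now apply Lemma 4.1 to $\eta_i=\lambda^{\mathrm T}\psi_i$ for each $\lambda\ne0$. With the Cramér-Wold device and (4.7), this gives $\sqrt{nh}\,(\mathbf w_n-\mathbf m_n)\xrightarrow{D}N(0,\Sigma)$. Finally, (4.6), (4.7) and Slutsky's theorem yield
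$$\sqrt{nh}\,\big\{\widehat F_{LPDS}(y|x)-F(y|x)-B(x,y)\big\}=e_1^{\mathrm T}\mathbf S_n^{-1}\sqrt{nh}\,(\mathbf w_n-\mathbf m_n)\xrightarrow{D}N(0,V_F(x,y)).\qquad∎$$
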